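# Behavioral-feedback SIR epidemic model with memory: when is filling the box optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies an SIR model in which the infection rate reacts to weighted sums of past cases. A planner keeps the infected fraction below a threshold at minimal cumulative restriction. The filling-the-box strategy waits for the threshold, holds the infection there, and then releases. We prove that, if past cases are forgotten at a rate between zero and the recovery rate, no feasible control is cheaper, for any monotone behavioral response. The strategy is then the unique optimum, provided that no wave crosses the threshold after the release. Among unimodal memory kernels, this condition is also necessary for such a guarantee. For a saturating response with a log-concave susceptibility factor and exponential memory, we show that later waves never cross the threshold. In that model, filling the box is optimal if new cases are forgotten no faster than the recovery rate. If they are forgotten faster and the threshold satisfies an explicit bound, it costs at most twice the optimum, and the factor two is sharp. If the population instead averages past prevalence, it is never optimal when intervention is needed.

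**Keywords.** Epidemic models, behavioral feedback, memory kernels, state-constrained optimal control.

## I. Introduction

A government that protects its hospitals during an epidemic acts on a population that is already protecting itself. Policy prescriptions derived from the SIR model [1] are therefore useful only to the extent that they survive this reaction. One such prescription is due to Miclo, Spiro and Weibull [2]. They showed that the cheapest way to respect a healthcare capacity is to *fill the box*: do nothing until capacity is reached, and then restrict just enough to stay there. Related capacity-constrained problems are treated in [3] and, with a latency delay, in [4].

Behavior is often modeled through a state-dependent infection rate, following [5]. Alutto, Cianfanelli, Como, Fagnani and Parise [6] considered the rate $b(x)/(1+ay)$, where $x$ and $y$ are the susceptible and infected fractions. They computed the cost of filling the box and asked whether it is optimal. In [7], the same authors answered positively for every $\mathcal C^2$ reproduction number that is increasing in $x$ and non-increasing in $y$. Their proof uses the planar phase portrait and the unimodality of the infection curve. They also note that additional behavioral variables often make optimal control problems analytically intractable.

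People, however, react to cases that they have heard about and still remember. Models with such a memory are well established [8], [9], and they can generate oscillations [8], [10]. For a general memory kernel the state is infinite-dimensional. Moreover, a lockdown changes what people remember, and hence how they will behave afterwards. The question is whether a planner can profit from this.

We study the control problem of [2], [6], [7] when a case of age $t$ is remembered with weight $K(t)$, with memory starting at the beginning of the outbreak. The answer is governed by the condition
$$-\gamma K\le K'\le 0,$$
where $\gamma$ is the recovery rate. Its two extreme cases, $K\equiv1$ and $K(t)=e^{-\gamma t}$, correspond to the two variables $x$ and $y$ used in [6], [7]. Our contributions are the following.

1. Under this condition, for any number of kernels and any monotone response, the cost of filling the box is a lower bound for every feasible control. The strategy is thus the unique optimum whenever it remains feasible after the release (Theorem 1). This recovers the optimality theorem of [7] by a different argument.
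2. For every unimodal kernel that violates the condition, there is an instance in which the strategy is feasible and not optimal (Theorem 2).
3. For the response of [6], with $xb(x)$ log-concave and exponential memory of rate $\lambda$, feasibility is automatic. With a memory of new cases, the strategy is optimal for $\lambda\le\gamma$. With a memory of prevalence, it is optimal only when no intervention is needed (Theorem 3).
4. In the same model, with a memory of new cases, $\lambda>\gamma$ and an explicit bound on the threshold, the strategy is within a factor two of the optimum. We compute the optimal cost as $\lambda\to\infty$ and deduce that this factor is sharp (Theorem 4).

The limiting cost in the last result is attained by alternating full lockdown with no restriction. Sheffield [11] found an advantage of alternating policies in a linearized SEIR model, where it is caused by latency. Here it is caused by behavior alone.

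Section II presents the model and two results on its waves. Section III states the control problem and proves optimality. Section IV proves necessity, Section V treats exponential memory, and Section VI lists what remains open.

## II. Behavioral-feedback SIR epidemic model with memory

### A. Model definition

Let $K=(K_1,\dots,K_n)$ be nonnegative $\mathcal C^1$ kernels on $[0,\infty)$, and let $\gamma>0$. Vector inequalities are meant entrywise. A *response* is a $\mathcal C^1$ function $\beta:[0,1]\times\mathbb R_+^n\to(0,\infty)$ whose reproduction number $R(x,m)=x\beta(x,m)/\gamma$ satisfies
$$R_x>0,\qquad R_{m_j}\le0\quad(j=1,\dots,n).$$
Given a measurable control $u:[0,\infty)\to[0,1]$, the model is
$$\dot x=-i,\qquad \dot y=i-\gamma y,\qquad i=(1-u)\gamma R(x,m)\,y,\tag{1}$$
$$m(t)=K(t)y_0+\int_0^tK(t-s)\,i(s)\,ds.\tag{2}$$
Here $i$ is the incidence and $m$ collects the remembered signals. The initial state satisfies $x_0,y_0>0$ and $x_0+y_0\le1$. In (2), the initially infected individuals count as new cases at time zero.

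Since $\beta\le\max_x\beta(x,0)$, the usual contraction argument gives a unique global solution. It has $x,y>0$ and, on bounded intervals, depends continuously on $u\in L^1$. Setting $z(t)=\gamma\int_0^ty\,ds$, we have
$$x+y+z=x_0+y_0.\tag{3}$$
Hence $y$ and $i$ are integrable, and $y\to0$ because it is Lipschitz. We abbreviate $R(x(t),m(t))$ to $R(t)$. A superscript $0$ marks the solution with $u\equiv0$.

Substituting $i=\dot y+\gamma y$ in (2) and integrating by parts gives
$$m(t)=K(0)y(t)+\int_0^tw(s)\,y(t-s)\,ds,\qquad w:=K'+\gamma K.\tag{4}$$
Our main condition is
$$-\gamma K(t)\le K'(t)\le0\qquad\text{for all }t\ge0.\tag{5}$$
The right inequality says that a case does not become more alarming as it ages. The left one is $w\ge0$: a higher past prevalence does not make people less cautious.

The principal example is the *saturating response* of [6],
$$R(x,m)=\frac{F(x)}{1+am},\qquad F(x)=\frac{xb(x)}{\gamma},\tag{6}$$
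where $n=1$, $a>0$, and $b$ is positive, non-decreasing and $\mathcal C^1$. **Whenever (6) is used, we also assume that $F$ is log-concave.** This holds, for example, if $b$ is constant or affine. We pair (6) with one of two exponential memories of rate $\lambda>0$:
$$\dot m=\lambda(i/\gamma-m),\qquad m(0)=\lambda y_0/\gamma,\tag{7}$$
$$\dot m=\lambda(y-m),\qquad m(0)=0.\tag{8}$$
The *incidence memory* (7) has $K(t)=(\lambda/\gamma)e^{-\lambda t}$. It satisfies (5) exactly when $\lambda\le\gamma$, and $\lambda=\gamma$ gives $m=y$, as in [6]. The *prevalence memory* (8) is the information index of [8]. It has $K(0)=0$ and $w(t)=\lambda e^{-\lambda t}$.

### B. Peak of infection

A lockdown lets fear fade, so the epidemic might later overtake the uncontrolled one. The next result excludes this during the first wave.

**Lemma 1.** *Let $w\ge0$, and let $\tau\ge0$ be such that $R^0>1$ on $[0,\tau)$. Under any control,*
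$$y(t)\ge y^0(\tau)\quad\Longrightarrow\quad t\ge\tau\ \text{ and }\ R(t)\le R^0(\tau).$$

*Proof.* By (3), (4) and the monotonicity of $R$, for $0\le\tau'\le t$,
$$y(t-s)\ge y^0(\tau'-s)\ \ \forall s\in[0,\tau']\quad\Longrightarrow\quad R(t)\le R^0(\tau').\tag{9}$$
This settles $\tau=0$. By continuity, it remains to treat $\tau>0$ with $R^0>1$ on all of $[0,\tau]$.

Define $\theta(t)\in[0,\tau]$ by requiring $y^0(\theta(t))$ to be the projection of $y(t)$ onto $[y_0,y^0(\tau)]$. Then $\theta$ is Lipschitz and $\theta(0)=0$. With $D(t)=\int_0^t(\dot\theta-1)_+\,ds$, we have
$$\theta(t-s)\ge\theta(t)-D(t)-s,\qquad 0\le s\le t.$$

Fix $t$ with $y(t)\ge y_0$, and set $\tau'=(\theta(t)-D(t))_+$. Taking $s=t$ shows that $\tau'\le t$. For $s<\tau'$ we have $\theta(t-s)\ge\tau'-s>0$, so $y(t-s)\ge y^0(\tau'-s)$. Thus (9) applies. Since $R^0$ is Lipschitz on $[0,\tau]$,
$$R(t)\le R^0(\tau')\le R^0(\theta(t))+cD(t).$$

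Almost everywhere on $\{0<\theta<\tau\}$, it follows that
$$\dot\theta=\frac{(1-u)R(t)-1}{R^0(\theta)-1}\le1+c'D(t).$$
Elsewhere $\dot\theta=0$ almost everywhere. Hence $\dot D\le c'D$, and Gronwall's inequality gives $D\equiv0$. If $y(t)\ge y^0(\tau)$, then $\tau'=\tau$, which proves both claims. ∎

**Remark 1.** Let $\tau$ be the first time at which $R^0\le1$. By Lemma 1, $\dot y\le0$ whenever $y\ge y^0(\tau)$. So, if $w\ge0$, the first uncontrolled peak bounds the infection curve at all times and under every control.

### C. Subsequent waves

For the saturating response with exponential memory, every wave is lower than the one before.

**Lemma 2.** *Consider (6) with either (7) or (8). Suppose that $u=0$ on $[t_0,\infty)$, $R(t_0)=1$ and $\dot R(t_0^+)\le0$. Then $y(t)\le y(t_0)$ for all $t>t_0$. The inequality is strict if $\dot R(t_0^+)<0$.*

*Proof.* Both memories have the form $\dot m=\kappa i+\nu y-\lambda m$ with $\kappa,\nu\ge0$. For $u=0$, differentiation gives $\dot R/R=\gamma R\,(B-Ay)$, where
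$$A=\frac{F'}{F}+\frac{\kappa a}{1+am}+\frac{\nu a}{\gamma F},\qquad B=\frac{\lambda am}{\gamma F}=\frac\lambda\gamma\Big(\frac1R-\frac1F\Big).$$
Therefore $Q=\log R+1/R-1\ge0$ satisfies $\dot Q=(B/y-A)\dot y$.

Let $(s,s'')$ be a maximal subinterval of $(t_0,\infty)$ on which $R>1$. It is bounded because $y\to0$. Consider the convex Volterra-type function $G(y)=A(s)y-B(s)\log y$. Then
$$\frac d{dt}\big(Q+G(y)\big)=\Big(A(s)-A+\frac{B-B(s)}y\Big)\dot y.\tag{10}$$

On $(s,s'')$ we have $x<x(s)$ and $R>1$, hence $m<m(s)$. By log-concavity, $A\ge A(s)$, and also $B<B(s)$. So (10) is negative, and
$$G<G(y(s))\quad\text{on }(y(s),y(s'')].\tag{11}$$
By convexity $G'(y(s))<0$, which means $\dot R(s^+)>0$. Consequently $s>t_0$, and $s$ is the right endpoint of a maximal interval $(s',s)\subset(t_0,\infty)$ on which $R<1$.

On $(s',s)$ we have $A\le A(s)$, $B>B(s)$ and $\dot y<0$. So (10) is again negative, and $G(y(s'))>G(y(s))$. Since $y(s')>y(s)$, (11) yields
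$$y(s'')<y(s').\tag{12}$$
Thus, whenever $\dot y(t)>0$, the value $y(t)$ has already been exceeded in $[t_0,t)$. If $y$ rose above $y(t_0)$, its first passage through a regular value above $y(t_0)$ would contradict this. Such values exist by Sard's theorem, so the first claim follows.

Now let $\dot R(t_0^+)<0$. If $R$ never returns to $1$, there is nothing to prove. Otherwise let $s$ be the first return, so that $y(s)<y(t_0)$. If $\dot R(s)\le0$, apply the first claim at $s$. If $\dot R(s)>0$, apply (12) with $s'=t_0$ and then the first claim at $s''$. ∎

## III. Optimal control problem

Fix a threshold $\bar y\ge y_0$. A control is *feasible* if $y(t)\le\bar y$ for all $t\ge0$. As in [2], [6], [7], we consider
$$J(u)=\int_0^\infty u(t)\,dt,\qquad V^*=\inf\{J(u):u\text{ feasible}\}.$$

The *filling-the-box strategy* $u^*$ is defined as follows. Let $t_1=\inf\{t:y^0(t)>\bar y\}$. If $t_1=\infty$, set $u^*\equiv0$. Otherwise $R^0(t_1)\ge1$. Continue the uncontrolled solution beyond $t_1$ along the *plateau* $y=\bar y$, $i=\gamma\bar y$, and let $t_2$ be the infimum of the times $t\ge t_1$ at which $R<1$ on this continuation. Since $R\le cx$, this happens before $x$ vanishes. Set
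$$u^*(t)=\begin{cases}1-1/R(t),& t_1\le t<t_2,\\0,&\text{otherwise.}\end{cases}$$

A star marks the corresponding solution. It respects the threshold up to $t_2$, so $u^*$ is feasible exactly when no later wave crosses $\bar y$. Since $R^*(t_2)=1$, the plateau and the released solution have the same incidence at $t_2$. They therefore have the same value of $\dot R$ there, and
$$\dot R^*(t_2^+)\le0.\tag{13}$$

**Lemma 3.** *Let $w\ge0$ and $t_1<\infty$. Then $t_1<t_2$, $R^*>1$ on $[0,t_2)$, and $\dot R^*(t_2)<0$. Every feasible control satisfies $y\le y^*$ on $[0,t_2]$.*

*Proof.* If $R^0\le1$ at some time in $[0,t_1]$, Remark 1 gives $y^0\le\bar y$ forever, a contradiction. Thus $R^0>1$ on $[0,t_1]$, and $t_1<t_2$. On the plateau, (4) gives
$$\dot m^*(t)=w(t)y_0+\int_0^tw(t-s)\,\dot y^*(s)\,ds\ge0,\tag{14}$$
so $\dot R^*<0$ there. If $y(t)>y^0(t)$ for some $t<t_1$, then $y(t)\ge y^0(\tau)$ for some $\tau\in(t,t_1]$, contradicting Lemma 1. On $[t_1,t_2]$, the bound $y\le y^*$ is feasibility. ∎

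We can now prove the main result.

**Theorem 1.** *Let all kernels satisfy (5). For every response, initial state and threshold, every feasible control satisfies*
$$J(u)\ge J(u^*),$$
*with equality only if $u=u^*$ almost everywhere. In particular, if $u^*$ is feasible, it is the unique optimal control.*

*Proof.* We may assume $t_1<\infty$ and $J(u)<\infty$. We compare the two solutions at equal values of
$$\sigma(t)=\gamma\int_0^t(1-u)R\,ds=\log\frac{y(t)}{y_0}+\gamma t.$$
(The coordinate $\log y+\gamma t$ also appears in [11].) Let $\bar\sigma=\sigma^*(t_2)$, and let $T^*:[0,\bar\sigma]\to[0,t_2]$ be the inverse of $\sigma^*$. For $r$ in the range of $\sigma$, let $T(r)$ be the first time at which $\sigma=r$. Lemma 3 gives $\sigma\le\sigma^*$ on $[0,t_2]$. Hence $T\ge T^*$ wherever both are defined.

Fix $t$ with $s:=\sigma(t)\le\bar\sigma$. Since $i\,dt=y\,d\sigma$, a change of variables gives
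$$x(t)=x_0-y_0\int_0^se^{r-\gamma T(r)}\,dr,\tag{15}$$
$$m(t)=K(t)y_0+y_0\int_0^sK(t-T(r))\,e^{r-\gamma T(r)}\,dr.\tag{16}$$
Condition (5) says exactly that $K(t-t')e^{-\gamma t'}$ is non-increasing in each of $t$ and $t'$, for $t'\le t$. In (16), replace first $T(r)$ by $T^*(r)$, and then $t$ by $T^*(s)\le t$. Neither step decreases the right-hand side, so $m(t)\le m^*(T^*(s))$. Similarly, (15) gives $x(t)\ge x^*(T^*(s))$. Therefore
$$R(t)\ge R^*\big(T^*(\sigma(t))\big)\ge1\qquad\text{whenever }\sigma(t)\le\bar\sigma.\tag{17}$$

In particular $\dot\sigma\ge\gamma(1-u)$ at such times. Since $J(u)<\infty$, the level $\bar\sigma$ is reached at a finite time $\bar T=T(\bar\sigma)\ge t_2$. By (17),
$$\int_0^{\bar T}(1-u)\,dt=\int_0^{\bar T}\frac{\dot\sigma}{\gamma R}\,dt\le\int_0^{\bar\sigma}\frac{ds}{\gamma R^*(T^*(s))}=t_2-J(u^*).\tag{18}$$
Rearranging,
$$J(u)\ge J(u^*)+(\bar T-t_2)+\int_{\bar T}^\infty u\,dt\ge J(u^*).$$

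If equality holds, then $\bar T=t_2$, $u=0$ almost everywhere after $t_2$, and (18) is an equality. Since $R_x>0$, this last fact and (15) force $T=T^*$ almost everywhere on $[0,\bar\sigma]$. By continuity $\sigma=\sigma^*$, and thus $y=y^*$, on $[0,t_2]$. By (3) and (4), $x$ and $m$ also agree with $x^*$ and $m^*$ there. Then (1) gives $u=u^*$ almost everywhere. ∎

**Remark 2.** For $K(t)=e^{-\gamma t}$ we have $m=y$. Then $u^*$ is feasible, because $R(x,y)<1$ when $x<x^*(t_2)$ and $y\ge\bar y$. Theorem 1 thus recovers the optimality results of [2] and [7, Theorem 2.3]. It also covers simultaneous reactions to current prevalence, cumulative cases and any finite family of intermediate memories.

## IV. Necessity of the condition on the memory

In this section $n=1$. We first identify a situation in which small changes of $u^*$ remain feasible. Call $u^*$ *strictly feasible* if $t_1<t_2$, $R^*>1$ on $(t_1,t_2)$, $\dot R^*(t_2)<0$, and there is $t_3>t_2$ such that
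$$y^*<\bar y\ \text{ on }(t_2,t_3],\qquad R\big((x^*(t_3)+y^*(t_3)-\bar y)_+,\,0\big)<1.\tag{19}$$
Since $x+y$ decreases, the last inequality gives $R<1$ at any time after $t_3$ at which $y\ge\bar y$. So strict feasibility implies feasibility.

For $t\in[t_1,t_2]$, define
$$d(t)=K'(t)y_0+\int_0^tK'(t-s)\,i^*(s)\,ds,$$
$$\Lambda(t)=\frac{R_m(t)\,d(t)}{\gamma R(t)^2}+\bar y\int_t^{t_2}\frac{\gamma R_x(s)-R_m(s)\,w(s-t)}{R(s)^2}\,ds,\tag{20}$$
with $R$ and its partial derivatives evaluated along the starred solution. As $\dot m^*=K(0)i^*+d$, the term $d$ is the change in the signal caused by the aging of past cases.

**Lemma 4.** *If $u^*$ is strictly feasible and $\Lambda(t)<0$ for some $t\in[t_1,t_2]$, then $V^*<J(u^*)$.*

*Proof.* Choose a smooth nonzero $\xi\ge0$ with compact support in $(t_1,t_2)\cap\{\Lambda<0\}$. Replace the plateau by $y_\varepsilon=\bar ye^{-\varepsilon\xi}$, and define $x_\varepsilon,m_\varepsilon$ by (3) and (4). This path is generated by
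$$u_\varepsilon=1-\frac{\gamma-\varepsilon\dot\xi}{\gamma R_\varepsilon}.$$
For small $\varepsilon>0$, the function $R_\varepsilon$ first falls to $1$ at a time $t_\varepsilon=t_2+O(\varepsilon)$ beyond the support of $\xi$, and $u_\varepsilon\in[0,1]$ on $[t_1,t_\varepsilon]$. Set $u_\varepsilon=0$ elsewhere.

By continuous dependence, there is a fixed $\delta>0$ such that $\dot R_\varepsilon<0$ on $[t_\varepsilon,t_2+\delta]$ for small $\varepsilon$. The strict inequalities (19) persist on $[t_2+\delta,t_3]$ and at $t_3$. Hence $u_\varepsilon$ is feasible.

At $\varepsilon=0$,
$$\partial_\varepsilon x=\bar y\Big(\xi(t)+\gamma\int_0^t\xi\,ds\Big),\qquad \partial_\varepsilon m=-\bar y\Big(K(0)\xi(t)+\int_0^tw(t-s)\xi(s)\,ds\Big).$$
The moving endpoint contributes $O(\varepsilon^2)$ to the cost, since the control vanishes there. Thus
$$\frac{dJ(u_\varepsilon)}{d\varepsilon}\Big|_{0^+}=\int_{t_1}^{t_2}\Big(\frac{\dot\xi}{\gamma R}+\frac{R_x\,\partial_\varepsilon x+R_m\,\partial_\varepsilon m}{R^2}\Big)dt.$$
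Integrate the first term by parts, using $\dot R=-\gamma\bar yR_x+R_m(\gamma\bar yK(0)+d)$. The terms $\pm\bar y(R_x-K(0)R_m)\xi/R^2$ cancel. By Fubini's theorem, what remains is $\int\xi\Lambda\,dt<0$. ∎

A kernel is *unimodal* if it is non-decreasing up to some time in $[0,\infty]$ and non-increasing afterwards.

**Theorem 2.** *(i) Suppose that $0\le w(t)\le\gamma K(0)$ fails for some $t$. Then there are an initial state, a threshold and a response, with $\beta$ non-decreasing in $x$, for which $u^*$ is feasible and not optimal.*

*(ii) For a unimodal kernel, $u^*$ is optimal in every instance in which it is feasible if and only if (5) holds.*

*Proof.* (i) We take $y_0=\bar y$ and $x_0=1-\bar y$. On a plateau starting at time zero,
$$x=1-\bar y(1+\gamma t),\qquad \dot m=\bar yw,\qquad d=\bar y\,(w-\gamma K(0)).$$

It suffices to find a response, non-decreasing in $x$, with $R^*>1$ on $[0,t_2)$, $\dot R^*(t_2)<0$, and $\Lambda<0$ somewhere. Indeed, choose $t_3>t_2$ with $y^*$ strictly decreasing on $[t_2,t_3]$. Multiply $\beta$ by a positive non-decreasing $\mathcal C^1$ function of $x$ that equals $1$ for $x\ge x^*(t_3)$ and is sufficiently small at $(x^*(t_3)+y^*(t_3)-\bar y)_+$. This leaves $\Lambda$ and the solution on $[0,t_3]$ unchanged, and it ensures (19). Lemma 4 then applies.

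*Case 1: $w\ge0$, and $w(s_0)>\gamma K(0)$ for some $s_0>0$.* Take $\bar y<1/(1+\gamma s_0)$ and $\beta=b/(1+m)$. Choose the constant $b$ so that $R(s_0)=1$ on the plateau. There $\dot R<0$, so $t_2=s_0$ and $\Lambda(t_2)=R_m\,d(s_0)/\gamma<0$.

*Case 2: $w(s_1)<0$ for some $s_1>0$.* Choose $k>0$ with $w(s_1)+\gamma k<0$. On the plateau, the quantity $(m+k(1-x))/\bar y$ equals
$$p(t)=K(0)+k+\int_0^t(w+\gamma k)\,ds\ \ge\ k(1+\gamma t).$$
This function is unbounded and independent of $\bar y$. Let $s_0$ be its first passage time through a regular value larger than $\max_{[0,s_1]}p$. Then $s_0>s_1$ and $\dot p(s_0)>0$. Choose $\delta\in(0,s_1)$ so small that
$$p\le p(s_0-\delta)\ \text{ on }[0,s_0-\delta],\qquad w+\gamma k<0\ \text{ on }[s_1-\delta,s_1].$$

Let $\psi$ be positive, non-decreasing and $\mathcal C^1$, constant on $(-\infty,p(s_0-\delta)]$, with $\psi(p(s_0))=1$ and $\psi'(p(s_0))>0$. For small $\bar y$, put $\bar x=1-\bar y(1+\gamma s_0)$ and
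$$\beta(x,m)=\frac{\gamma}{\bar x\,\psi\big((m+k(1-x))/\bar y\big)}.$$
Then $R^*>1$ on $[0,s_0)$, $t_2=s_0$ and $\dot R^*(t_2)<0$. At $t=s_0-s_1$ the first term of (20) vanishes, and
$$\Lambda(t)=\int_t^{s_0}\Big[\frac{\bar x}{x(s)}\,\psi'(p(s))\big(w(s-t)+\gamma k\big)+\frac{\gamma\bar y\,\bar x\,\psi(p(s))}{x(s)^2}\Big]ds.$$
As $\bar y\to0$, this tends to $\int_{s_0-\delta}^{s_0}\psi'(p(s))(w(s-t)+\gamma k)\,ds<0$.

(ii) Sufficiency is Theorem 1. Conversely, (i) gives $0\le w\le\gamma K(0)$. The upper bound makes $e^{\gamma t}(K(t)-K(0))$ non-increasing, so $K\le K(0)$. A unimodal kernel with this property is non-increasing. Together with $w\ge0$, this is (5). ∎

For signals that register new cases only with a lag, no special construction is needed.

**Proposition 1.** *Let $K(0)=0$, $w>0$ on $(0,\infty)$, $K(t)\to0$ as $t\to\infty$, and $R_m<0$ for $x>0$. If $t_1<\infty$ and $y^*<\bar y$ on $(t_2,\infty)$, then $u^*$ is not optimal.*

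*Proof.* By dominated convergence, $m^*\to0$. The limit $x_\infty$ of $x^*$ satisfies $R(x_\infty,0)\le1$, because otherwise $y^*$ would eventually increase. For large $t_3$, the number $(x^*(t_3)+y^*(t_3)-\bar y)_+$ is zero or less than $x_\infty$. Hence (19) holds, and by Lemma 3, $u^*$ is strictly feasible. By (14), $d(t_2)=\dot m^*(t_2)>0$. So $\Lambda(t_2)<0$, and Lemma 4 applies. ∎

## V. Saturating response with exponential memory

For the response (6), Lemma 2 removes the feasibility proviso.

**Theorem 3.** *Consider (6) with either (7) or (8), and any initial state and threshold. Then $u^*$ is feasible. Moreover:*

*(i) with the incidence memory (7) and $\lambda\le\gamma$, it is the unique optimal control;*

*(ii) with the prevalence memory (8) and any $\lambda>0$, it is optimal only if the uncontrolled epidemic already respects the threshold.*

*Proof.* Feasibility follows from (13) and Lemma 2. Part (i) is then Theorem 1. For (ii), let $t_1<\infty$. Lemmas 3 and 2 give $y^*<\bar y$ after $t_2$, so Proposition 1 applies. ∎

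It remains to study (7) with $\lambda>\gamma$. As $\lambda\to\infty$, people react to current incidence. In the absence of restrictions, the reproduction number then approaches the nonnegative root $\tilde R(x,y)$ of
$$\tilde R\,(1+ay\tilde R)=F(x).\tag{21}$$
We call $\dot x=-\gamma\tilde Ry$, $\dot y=\gamma(\tilde R-1)y$ the *limit model*.

**Theorem 4.** *Consider (6) with the incidence memory (7) and $\lambda>\gamma$.*

*(i) If $4\gamma\bar y\max_{[0,1]}F'\le\lambda$, then $V^*\le J(u^*)\le2V^*$.*

*(ii) Let $y_0<\bar y$. Suppose that the limit model first reaches $\bar y$ at $x=h$, with $F(h)>1+a\bar y$. Define $\bar x$ by $F(\bar x)=1+a\bar y$. Then*
$$\lim_{\lambda\to\infty}J(u^*)=\frac1{\gamma\bar y}\int_{\bar x}^h\Big(1-\frac1{R(x,\bar y)}\Big)dx,\qquad \lim_{\lambda\to\infty}V^*=\frac1{\gamma\bar y}\int_{\bar x}^h\Big(1-\frac1{\tilde R(x,\bar y)}\Big)dx.$$
*The second limit is attained by feasible controls with values in $\{0,1\}$.*

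*(iii) The first limit in (ii) is strictly larger than the second. The constant $2$ in (i) cannot be lowered.*

For constant $b$, the hypothesis of (i) holds for every $\lambda>\gamma$ as soon as $\bar y\le\gamma/(4b)$.

*Proof.* (i) The first inequality holds because $u^*$ is feasible. For the second, assume $t_1<\infty$ and put $\kappa=\lambda/\gamma>1$.

*Step 1: an auxiliary signal.* Let $\hat m=m^*$ on $[0,t_1]$, and write $\hat R=R(x^*,\hat m)$. From $t_1$, let
$$\dot{\hat m}=\lambda(\bar y-\hat m/\hat R)\tag{22}$$
up to $\hat t$, defined as the smaller of $t_2$ and the infimum of the times $t\ge t_1$ at which $\hat R<1$. On $[\hat t,t_2]$, let $\dot{\hat m}=\lambda(\bar y-\hat m)$. Put $v=1-1/\hat R\ge0$ on $[t_1,\hat t]$, and $v=0$ elsewhere.

*Step 2: a lower bound on the cost.* We show that, for every $\lambda>\gamma$,
$$V^*\ge\int_{t_1}^{\hat t}v\,dt.\tag{23}$$
Let $u$ be feasible with finite cost. We have $F(x^*(\hat t))>1$ and $m(t)\to0$. If $x$ never reached $x^*(\hat t)$, then eventually $R\ge1$ and $\dot y\ge-\gamma uy$, contradicting $y\to0$. So $x(T)=x^*(\hat t)$ for some finite $T$. For $t\le T$, define $\tau=\tau(t)\in[0,\hat t]$ by $x^*(\tau)=x(t)$.

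We claim that $y(t)\le y^*(\tau)$. For $\tau\ge t_1$ this is feasibility. For $\tau<t_1$, write $m=\kappa y-(\kappa-1)q$, where $\dot q=\lambda(y-q)$ and $q(0)=0$. With $z$ as the independent variable,
$$\frac{dy}{dz}\le R\big(x_0+y_0-y-z,\ \kappa y-(\kappa-1)q\big)-1,\qquad \frac{dq}{dz}=\kappa\Big(1-\frac qy\Big),$$
with equality when $u=0$. We use Kamke's comparison theorem [12, Appendix B]: for a $\mathcal C^1$ system on a convex domain with nonnegative off-diagonal partial derivatives, a subsolution stays below the solution with the same initial value. It gives $y\le y^0$ at equal values of $z$. If $y(t)>y^0(\tau)$, then by (3), $z(t)=z^0(\tau')$ for some $\tau'<\tau$. Hence $x(t)\ge x^0(\tau')>x^0(\tau)$, a contradiction. This proves the claim.

On all of $[0,\hat t]$ we have $\dot{\hat m}=\kappa i^*\big(1-\hat m/(\hat Ry^*)\big)$. Since $\dot\tau=i/i^*(\tau)$,
$$\frac d{dt}\big(m(t)-\hat m(\tau)\big)=\frac{\kappa\,i(t)\,\hat m(\tau)}{\hat R(\tau)\,y^*(\tau)}-\lambda m(t).$$
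When $m(t)>\hat m(\tau)$, the claim gives $i(t)\le\gamma\hat R(\tau)y^*(\tau)$, so this derivative is negative. Hence $m(t)\le\hat m(\tau)$ and $R(t)\ge\hat R(\tau)$ on $[0,T]$.

Finally, $\gamma uy=\gamma y-i/R$, and $z(T)\ge z^*(\hat t)$ by (3). Therefore
$$\gamma\bar yJ(u)\ge z(T)-\int_0^T\frac iR\,dt\ge z^*(\hat t)-\int_0^{\hat t}\frac{i^*}{\hat R}\,d\tau=\gamma\bar y\int_{t_1}^{\hat t}v\,dt,$$
which is (23).

*Step 3: an upper bound on $J(u^*)$.* Suppose $\hat t<t_2$. Then $\hat R(\hat t)=1$ and $\dot{\hat R}(\hat t^+)\le0$, as the two equations for $\hat m$ agree at $\hat t$. If $\hat m(\hat t)\le\bar y$, then $\hat R$ decreases on $[\hat t,t_2]$. Otherwise $1+a\hat m=c_1+c_2e^{-\lambda t}$ with $c_1,c_2>0$, so $\log\hat R$ is concave there. In both cases $\hat R\le1$ on $[\hat t,t_2]$.

On $[t_1,t_2]$, write $F=F(x^*)\ge1$ and $\omega=\hat m-m^*$. We then have
$$\dot\omega=\lambda(v\hat m-\omega),\qquad \omega(t_1)=0,\qquad \omega\ge0,$$
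$$u^*=1-\frac1{\hat R}+\frac{a\omega}F\le v+\frac{a\omega}F.\tag{24}$$
Let $\ell=1/(F-\tfrac12)$. By hypothesis, $\dot\ell=\gamma\bar yF'\ell^2\le\lambda\ell^2/4$. Hence
$$\ell-\frac{\dot\ell}\lambda-\frac1F\ge\ell\Big(\frac1{2F}-\frac1{4F-2}\Big)\ge0.$$
Where $v>0$, we have $a\hat m\le F-1$, so $a\ell\hat m\le1$. It follows that
$$\frac a\lambda\,\frac d{dt}(\ell\omega)=a\ell\hat m\,v-a\omega\Big(\ell-\frac{\dot\ell}\lambda\Big)\le v-\frac{a\omega}F.$$
Integrating over $[t_1,t_2]$ gives $\int a\omega/F\,dt\le\int v\,dt$. By (24) and (23), $J(u^*)\le2\int v\,dt\le2V^*$.

(ii) See the Appendix.

(iii) For $x>\bar x$ we have $\tilde R=\tilde R(x,\bar y)>1$. By (21), the ratio of the two integrands in (ii) is
$$\frac{1-1/R(x,\bar y)}{1-1/\tilde R}=1+\frac{a\bar y}{1+a\bar y\tilde R}\in(1,2).$$
This proves the strict inequality. Now fix $\bar y\in(0,1)$ and $x_0=1-\bar y$. Take $b$ constant with $F(x_0)=(1+\varepsilon)(1+a\bar y)$. The hypothesis of (ii) holds for $y_0$ close to $\bar y$, and $\tilde R\le1+\varepsilon$ on $[\bar x,h]$. For small $\varepsilon$ and large $a$, the ratio of the limits is therefore arbitrarily close to $2$. The hypothesis of (i) holds for all large $\lambda$. ∎

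**Remark 3.** On the plateau, a population with short memory sees the incidence $\gamma\bar y$. Under an alternating policy it sees the larger incidence $\gamma\tilde R\bar y$ during the open periods. It is therefore more cautious at the only times at which caution affects transmission.

## VI. Conclusion

Among unimodal kernels, we have identified those for which filling the box is optimal whenever it is feasible, regardless of the monotone response. They are the kernels whose forgetting rate lies between zero and the recovery rate. For the saturating response with log-concave $F$ and exponential memory, feasibility always holds. In that model, averaging past prevalence destroys optimality, while a short memory of new cases costs at most a sharp factor two, under the bound on the threshold in Theorem 4.

Three questions are not settled here. The first is the optimal policy when (5) holds but a later wave makes $u^*$ infeasible, in which case Theorem 1 gives only a lower bound. The second concerns non-unimodal kernels with $0\le w\le\gamma K(0)$. The third is the exact optimal control for (8), and for (7) with finite $\lambda>\gamma$.

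## Appendix: Proof of Theorem 4(ii)

Throughout, $\lambda$ is large and $c$ denotes constants independent of $\lambda$ and $u$.

*Relaxation of the signal.* Put $M(x,y)=y\tilde R(x,y)$. When $u=0$, we have $\dot m=\lambda(R(x,m)y-m)$. The right-hand side vanishes at $m=M$ and has slope at most $-\lambda$ in $m$. Also $|\dot M|\le c$ and $m\le\lambda/\gamma$. Hence, on any interval $[s,s']$ on which $u=0$,
$$|m-M|(t)\le c\lambda e^{-\lambda(t-s)}+c/\lambda.$$
Since $R$ is bounded and Lipschitz in $m$, and $R(x,M)=\tilde R(x,y)$, this gives
$$\int_s^{s'}|R(x,m)-\tilde R(x,y)|\,dt\le c\,\frac{\log\lambda+s'-s}{\lambda}.\tag{25}$$
By Gronwall's inequality, $(x^0,y^0)$ converges to the solution of the limit model, uniformly on bounded intervals. That solution crosses $\bar y$ transversally at a positive time. Therefore $t_1$ converges to this time, $x^*(t_1)\to h$, and $m^*(t_1)\to M(h,\bar y)>\bar y$.

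*The cost of $u^*$.* On the plateau, $m^*=\bar y+(m^*(t_1)-\bar y)e^{-\lambda(t-t_1)}$ is decreasing, and $R^*(t_1)\to\tilde R(h,\bar y)>1$. So $R^*>1$ for a fixed time after $t_1$. Away from $t_1$, we have $R^*-R(x^*,\bar y)\to0$ uniformly. Hence $x^*(t_2)\to\bar x$, and the first limit follows from $\dot x^*=-\gamma\bar y$.

*Lower bound on $V^*$.* The right-hand side of (22) vanishes at $M(x^*,\bar y)$ and has slope at most $-\lambda/F(1)$ in $\hat m$. Thus $\hat R-\tilde R(x^*,\bar y)\to0$ uniformly on $[t_1,\hat t]$. Either $\hat R(\hat t)=1$ or $\hat t=t_2$, so $x^*(\hat t)\to\bar x$. By (23), $\liminf V^*$ is at least the second integral.

*Upper bound on $V^*$.* Let $\Delta=\lambda^{-1/2}$ and $g=\gamma F(1)$, so that $\dot y\le gy$. Divide time into steps of length $\Delta$. A step is *closed* ($u=1$) if it starts with $y>\bar ye^{-g\Delta}$, and *open* ($u=0$) otherwise. This control is feasible.

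A closed step leaves $x$ unchanged and lowers $\log y$ by $\gamma\Delta$. By (25), an open step starting at $(x,y)$ changes $\log y$ by
$$\gamma\Delta\big(\tilde R(x,y)-1+o(1)\big),\tag{26}$$
uniformly over steps. The first closed step occurs at $x=h+o(1)$.

Fix a small $\varepsilon>0$, and consider the period from the first closed step until $x=\bar x+\varepsilon$. By (26), open steps that start near $\bar y$ increase $y$ during this period. So $y=\bar y-O(\Delta)$ throughout it. By (3), its length is $(h-\bar x-\varepsilon)/(\gamma\bar y)+o(1)$. It contains $O(1/\Delta)$ steps, so the errors (25) sum to $o(1)$. The total open time in this period is therefore
$$\int(1-u)\,dt=\int\frac{i}{\gamma\bar y\tilde R(x,\bar y)}\,dt+o(1)=\frac1{\gamma\bar y}\int_{\bar x+\varepsilon}^h\frac{dx}{\tilde R(x,\bar y)}+o(1).$$
Its cost is thus $\frac1{\gamma\bar y}\int_{\bar x+\varepsilon}^h\big(1-1/\tilde R(x,\bar y)\big)dx+o(1)$.

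An open step that starts with $x\le\bar x-\varepsilon$ is followed by another open step. This follows from $\dot y\le gy$ if the step starts with $y\le\bar ye^{-2g\Delta}$, and from (26) otherwise. So all remaining closed steps have $|x-\bar x|\le\varepsilon+O(\Delta)$ and $y=\bar y-O(\Delta)$. By (3), they occur while $z$ lies in an interval of length $2\varepsilon+O(\Delta)$. During them $\dot z\ge\gamma\bar y/2$, so their total duration is $O(\varepsilon)+O(\Delta)$. Letting $\lambda\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎
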